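\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{Opinion Aggregation Without Labels -- Dimension-Free Guarantees for Conditionally Good Experts with Independent Slips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much harder is it to learn to combine experts when the correct answers are never revealed? We study this question for binary opinions under two assumptions. Each expert's private view is at least as likely to be right as wrong, given the truth and the other views. Each view is then misreported independently with probability $\gamma>0$. The model contains every committee whose members answer independently given the task, with arbitrary task-dependent competences in $[1/2,1-\gamma]$. We show that every monotone rule that treats the two answers symmetrically has a \emph{pseudo error}. This is a nonnegative function of the opinions alone, bounded by $K=O(\gamma^{-1}\sqrt{\log(1/\eps)})$, whose mean lies between the rule's probability of error $R$ and $2K(R+\eps)$. It follows that, on committees that are symmetric in the two answers, any supervised learner that reaches error $\eps$ from $n$ labeled tasks can be replaced by one that reaches error $O(K\eps)$ from $O((n+\log(1/\eps))/\eps)$ unlabeled tasks. The conversion costs nothing that depends on the number of experts. We also obtain error certificates and online mistake bounds without feedback. Each of the two factors in $K$ is necessary for a pseudo error. With unlimited unlabeled tasks and known $\gamma$, the best worst-case ratio to the Bayes error of a symmetric committee is exactly $1/(2\gamma)$. The results concern the amount of data; the procedures are not computationally efficient.
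\end{abstract}

\begin{IEEEkeywords}
Unsupervised opinion aggregation, dependent experts, task-dependent competence, sample complexity.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{decision} maker who consults annotators, sensors, or trained classifiers usually collects opinions far more easily than correct answers. The sources are also seldom uniform. An expert may be reliable on one kind of task and guess on another, and the kind of task may itself be hidden. The right way to combine opinions then depends on the whole pattern of agreement, and it has to be learned.

With labels, this learning requires no model of the experts. One counts the mistakes of each candidate rule and keeps the best. The number of tasks needed is set by the size of the class of candidates, and the same principle works online \cite{cbl}.

Without labels, the usual approach is to fit a model. For conditionally independent experts with fixed competences \cite{ds}, the competences can be estimated from agreement statistics \cite{parisi,zhang}. Given enough tasks, the resulting rule attains the error exponent of the na\"ive Bayes rule \cite{bk,glz}. Ndaoud \cite{ndaoud} proves a minimax equivalence between supervised and unsupervised learning for a mixture of two Gaussians. Richer models assume a common ordering of experts and tasks \cite{sbw}, a system of task types \cite{klc,mandal}, groups of dependent experts \cite{jaffe}, or three conditionally independent views \cite{sl}. In each case, the guarantee rests on the particular structure assumed.

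Sev\"uktekin and Singer \cite{ss} take a different route. They score an expert by its \emph{pseudo competence}, the probability of agreeing with the majority of its peers. For independent experts who are better than chance, they observe that this score is biased in a known direction: it never exceeds the true competence. They then use the biased score in place of the true one. Their stated goal is aggregation that needs no side information about the law governing the experts. Their analysis, however, requires fixed competences and an informative majority vote.

The present paper carries their idea from single experts to entire decision rules. We assume only that each expert's view is no worse than a coin flip, given the truth and the other views, and that views are reported with independent slips at a positive rate. We construct a label-free score that never understates the error of a monotone rule that is symmetric in the two answers. Up to a chosen additive tolerance, the score overstates the error by a bounded factor. Neither this factor nor the range of the score depends on the number of experts. The score can therefore replace the count of mistakes in supervised learning, and no competence is ever estimated.

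The closest general results bound the error of a classifier by its self-consistency, as in co-training \cite{bby} and self-training \cite{wei}. They assume that each class satisfies an expansion condition, and that the target classifier is consistent across views or perturbations. We assume neither. A class may split into many nearly disjoint kinds of task, and the rule we compete with need not tolerate any added noise.

Section \ref{sec:def} defines the model. Section \ref{sec:pseudo} introduces the pseudo error and the inequality behind it. Section \ref{sec:emp} derives block and adaptive aggregation rules, and converts supervised learners into unsupervised ones. Section \ref{sec:limits} finds the exact price of missing labels when tasks are unlimited, and gives lower bounds. All proofs appear in the appendices.

\section{Notation, Background, and Problem Definition}\label{sec:def}

\subsection{Notation}
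Let $\Omega=\{-1,1\}^N$, ordered coordinatewise, and let $U$ be the uniform measure on $\Omega$. We write $\int\varphi$ for the $U$-average of $\varphi$, and $\int_S\varphi=\int\varphi\one_S$. The vectors $x^{i+}$ and $x^{i-}$ are $x$ with coordinate $i$ set to $1$ and $-1$. The first $i-1$ coordinates are $x_{<i}$, and $x_{\setminus i}$ omits coordinate $i$. The words increasing and decreasing are used in the weak sense, and an \emph{up-set} is a set with an increasing indicator. Logarithms are natural unless a base is shown, and $a_+=\max\{a,0\}$. Harris' inequality \cite{harris} states that $\int\varphi\psi\le\int\varphi\int\psi$ when $\varphi$ is increasing and $\psi$ is decreasing.

\subsection{Background}
A \emph{committee} is a joint law of a hidden state $Y\in\{-1,1\}$ and opinions $\X\in\Omega$. It is described by the two functions
\begin{align*}
A(x)&=2^N\,\PP(Y=1,\X=x),\\
B(x)&=2^N\,\PP(Y=-1,\X=x).
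\end{align*}
Unlabeled tasks carry information only about the sum $A+B$. A \emph{rule} is a map $f:\Omega\to\{-1,1\}$. With $F=\{f=1\}$, its probability of error is
\begin{equation}\label{eq:error}
R(f)=\PP(f(\X)\ne Y)=\int_{F^c}A+\int_F B.
\end{equation}

A rule is \emph{monotone} if it is increasing, and \emph{neutral} if $f(-x)=-f(x)$. Let $R^*$ be the least error of a neutral rule. A committee is \emph{symmetric} if $(Y,\X)$ and $(-Y,-\X)$ have the same law, as in \cite{ss}. For a symmetric committee, $R^*$ is the Bayes error, because $\sign(A-B)$ with ties broken by $x_1$ is neutral. Symmetry is assumed only where stated.

\subsection{Conditionally Good and Balanced Committees}
The next two definitions adapt the good and absolutely balanced committees of \cite{ss} to dependent experts.

\begin{definition}[Conditional Goodness]
A committee is conditionally good if, almost surely,
\[
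\PP(X_i=Y\mid Y,\X_{\setminus i})\ge 1/2\quad\text{for every } i.
\]
Equivalently, $A$ is increasing and $B$ is decreasing.
\end{definition}

\begin{definition}[Balance]
Let $\gamma\in(0,1/2)$. A committee is $\gamma$-balanced if there are views $\W\in\Omega$ such that $(Y,\W)$ is conditionally good and $\X$ is obtained by reversing each coordinate of $\W$ with probability $\gamma$. These slips are independent of each other and of $(Y,\W)$.
\end{definition}

We write $\rho=1-2\gamma$ throughout. A slip amounts to keeping a view with probability $\rho$ and replacing it with a fair coin otherwise. This operation preserves monotone densities. Hence a $\gamma$-balanced committee is conditionally good, and it is $\gamma'$-balanced for every $\gamma'\in(0,\gamma)$. Both classes are closed under mixtures and under $(Y,\X)\mapsto(-Y,-\X)$.

The main example is independence given the task, a premise familiar from jury theorems \cite{dietrich}. Let $(Y,p_1,\dots,p_N)$ have any joint law with every $p_i\in[1/2,1-\gamma]$. Given these variables, let the experts be correct independently with probabilities $p_i$. This committee is $\gamma$-balanced: take views that are correct with probabilities $(p_i-\gamma)/\rho$. The views can also be dependent in other ways. For instance, the set of wrong views may be uniform over any family of sets that is closed under taking subsets. What the definitions exclude is herding, in which the errors of others make an expert more likely to be wrong than right. Proposition \ref{prop:lower} shows that some such exclusion is needed.

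Nothing is lost by restricting attention to monotone rules.

\begin{lemma}\label{lem:sort}
For every neutral rule $f$ there is a neutral monotone rule $f^{\uparrow}$ such that $R(f^{\uparrow})\le R(f)$ for every conditionally good committee.
\end{lemma}

\section{Unsupervised Estimation of the Probability of Error}\label{sec:pseudo}
Consider the rule $f(x)=x_i$, and let $\ell(x)$ indicate that $x_i$ disagrees with the majority of $x_{\setminus i}$. The under-estimation property of pseudo competence in \cite{ss} reads $R(f)\le\E\,\ell(\X)$. To select among rules with such a score, one needs it for general $f$. One also needs a reverse inequality, and a bound on $\ell$ so that its mean can be estimated. Our main result provides all three. For $\eps\in(0,1/4]$, put
\begin{equation}\label{eq:K}
K=K(\gamma,\eps)=\frac{40}{\gamma}\sqrt{\log\frac1\eps}.
\end{equation}
We make no attempt to optimize numerical constants.

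\begin{thm}[Pseudo Error]\label{thm:pseudo}
Let $f$ be a neutral monotone rule on any number of experts, and let $\gamma\in(0,1/2)$ and $\eps\in(0,1/4]$. There is a function $\ell_f:\Omega\to[0,K]$, depending only on $f$, $\gamma$, and $\eps$, with the following properties.
\begin{enumerate}
\item Pessimism: for every conditionally good committee,
\[
R(f)\le\E\,\ell_f(\X).
\]
\item Accuracy: for every $\gamma$-balanced committee,
\[
\E\,\ell_f(\X)\le 2K\,(R(f)+\eps).
\]
\end{enumerate}
\end{thm}

We call $\ell_f$ a \emph{pseudo error} of $f$. The two properties are linear constraints on the $2^N$ values of $\ell_f$, so a pseudo error can be found by linear programming before any opinion is seen. The theorem asserts that this program is feasible. It follows by duality from the next inequality.

\begin{prop}[Stability]\label{prop:stable}
Let $(A,B)$ be a $\gamma$-balanced committee, let $F$ be an up-set with $U(F)\ge1/2$, and put $R=\int_{F^c}A+\int_FB$. For every increasing $A':\Omega\to[0,\infty)$ and every $\eps\in(0,1/4]$,
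\begin{equation}\label{eq:stable}
\int_{F^c}A'\le K\Big(R+\eps+\int(A'-A-B)_+\Big).
\end{equation}
\end{prop}

Here $A'$ is a rival explanation of the tasks with $Y=1$. The last integral measures how far it exceeds the observed density of opinions. Thus, if a rule is accurate under the true law, it is nearly as accurate under every conditionally good law that approximately fits the opinions.

The word \emph{approximately} is the difficulty. Two $\gamma$-balanced committees with exactly the same law of opinions have the same law of views, because the slips can be inverted. But the inversion magnifies Fourier coefficients by factors as large as $\rho^{-N}$, so it does not tolerate sampling error uniformly in $N$.

The proof avoids inversion. If the rival places much mass on $F^c$, then the excess $(A'-2A)_+$ leans towards $F^c$. Reading the opinions one at a time, we build a martingale with bounded quadratic variation that detects this lean. Since $A'$ is increasing, the lean can only be caused by the growth of $A$ on the set $\{A'>2A\}$, which has little $A$-mass. The independence of the slips expresses this growth as a sum of two sub-Gaussian martingales. On a set of mass $\eps$, these contribute only $O(\gamma^{-1}\eps\sqrt{\log(1/\eps)})$. The sequential coupling is in the style of Marton \cite{marton}. Using the drift of a sequential sampler to study a smoothed density was suggested by the work of Eldan and Lee \cite{el}.

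\section{Empirical Rules that Use Pseudo Errors}\label{sec:emp}

\subsection{Block Opinion Aggregation}
Let $\X(1),\dots,\X(T)$ be the opinions of one committee on independent tasks. Fix a finite class $\F$ of neutral rules and a tolerance $\eps\in(0,1/4]$. Pessimism holds whatever value of $\gamma$ is used to build the pseudo error, so the decision maker can try several values.

For $f\in\F$ and $2\le j\le\lceil\log_2(1/\eps)\rceil$, let $\ell_{f,j}$ be a pseudo error of $f^{\uparrow}$ with parameters $(2^{-j},\eps)$. Put $K_j=K(2^{-j},\eps)$ and
\begin{equation}\label{eq:score}
c(f,j)=\frac2T\sum_{t=1}^T\ell_{f,j}(\X(t))+2K_j\eps.
\end{equation}
The block procedure finds a pair $(f,j)$ that minimizes \eqref{eq:score}. It returns the rule $\hat f=f^{\uparrow}$ and the certificate $\hat c=\min\{1,c(f,j)\}$. It uses neither labels nor the value of $\gamma$.

\begin{thm}\label{thm:block}
Let the committee be conditionally good, let $\delta\in(0,1)$, and suppose that
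\[
T\ge\frac1\eps\log\frac{2|\F|}{\eps\delta}.
\]
With probability at least $1-\delta$, we have $R(\hat f)\le\hat c$ and, if the committee is $\gamma$-balanced,
\begin{equation}\label{eq:block}
\hat c\le 24\,K(\gamma,\eps)\Big(\min_{f\in\F}R(f)+\eps\Big).
\end{equation}
\end{thm}

Here $R(\hat f)$ is the error on a new task. To decide a given block of $2T$ tasks, one can train on each half and decide the other. The certificate plays the role of the confidence level in \cite[Theorem 4]{ss}. That level is at least $N/\sqrt T$, whereas $N$ does not appear in Theorem \ref{thm:block}.

\begin{corollary}\label{cor:classes}
Let the committee be $\gamma$-balanced, and let $\eps,\delta\in(0,1/4]$. Each of the following is achieved without labels or knowledge of $\gamma$, with probability at least $1-\delta$ and absolute implied constants.
\begin{enumerate}
\item If $\F$ is a class of neutral rules of VC dimension $v\ge1$, then error $O(K)(\min_{\F}R+\eps)$ is reached from
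\[
O\big(\eps^{-1}(v\log(1/\eps)+\log(1/\delta))\big)\text{ tasks.}
\]
\item Suppose that $Y$ is uniform, and that each task has one of $k$ hidden types, independent of $Y$. Given $Y$ and the type, the experts answer independently, with competences in $[1/2,1-\gamma]$ that depend arbitrarily on the expert and the type. Then error $O(K)(R^*+\eps)$ is reached from
\[
O\big(\eps^{-1}(kN\log(kN/\eps)+\log(1/\delta))\big)\text{ tasks.}
\]
\end{enumerate}
\end{corollary}

The first sample size is the classical one for learning a VC class from labeled examples \cite{behw}. The second statement needs no rank, separation, or assortativity condition, and the types need not be identifiable. The methods of \cite{klc,mandal} impose structural conditions on the types but, unlike ours, run in polynomial time.

\subsection{Replacing a Supervised Learner}
A supervised learner may exploit any prior knowledge about the committee. That advantage can be kept without the labels. We run the learner on every possible labeling of its sample, a device used in \cite{hklm}, and let the pseudo error choose among the outputs.

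\begin{thm}\label{thm:reduction}
Let $\mathcal A$ be any possibly randomized procedure that maps $n$ labeled tasks to a rule, and let $\eps\in(0,1/4]$. There is an unsupervised procedure, depending only on $\mathcal A$ and $\eps$, that uses
\[
n+\Big\lceil\eps^{-1}\log\big(2^{n+1}/\eps^{2}\big)\Big\rceil
\]
tasks and has the following property. For every $\gamma\in(0,1/2)$ and every symmetric $\gamma$-balanced committee, its output satisfies
\[
\E\,R(\hat f)\le48\,K(\gamma,\eps)\,(R_{\mathcal A}+\eps),
\]
where $R_{\mathcal A}$ is the expected error of $\mathcal A$ on that committee.
\end{thm}

\begin{corollary}\label{cor:jury}
Fix $\gamma$, and for each $N$ let $\mathcal P_N$ be any family of symmetric $\gamma$-balanced committees of size $N$. Suppose that some supervised learner using $n_N\ge1$ labeled tasks has expected error tending to zero uniformly over $\mathcal P_N$. If $T_N/n_N\to\infty$, then so does some unsupervised learner using $T_N$ unlabeled tasks.
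\end{corollary}

In particular, this conclusion does not require majority voting to be consistent.

\subsection{Adaptive Opinion Aggregation}
The inequalities of Theorem \ref{thm:pseudo} hold one task at a time, so the law of the committee need not stay fixed. Let $\gamma$ and a horizon $T\ge4$ be given, and put $K=K(\gamma,1/T)$. For $f$ in a finite class $\F$ of neutral rules, let $\ell_f$ be a pseudo error of $f^{\uparrow}$ with parameters $(\gamma,1/T)$. At time $t$, use fresh randomness to draw $f$ with probability proportional to
\[
\exp\Big(-\frac1K\sum_{s<t}\ell_f(\X(s))\Big),
\]
and announce $f^{\uparrow}(\X(t))$. This is the exponentially weighted forecaster \cite{cbl}, with pseudo errors in place of feedback.

\begin{thm}\label{thm:online}
Suppose that, conditionally on the past, each $(Y(t),\X(t))$ is drawn from a $\gamma$-balanced committee, which may depend arbitrarily on the past. Let $M(f)$ be the expected number of mistakes of $f$ in $T$ rounds. The expected number of mistakes of the adaptive procedure is at most
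\[
\frac{160\sqrt{\log T}}{\gamma}\Big(\min_{f\in\F}M(f)+1+\log|\F|\Big).
\]
\end{thm}

\section{The Price of Missing Labels}\label{sec:limits}
When $N$ is fixed and tasks are unlimited, the slips can be inverted, and the comparison with $R^*$ takes a sharp form.

\begin{thm}\label{thm:limit}
Fix $N$ and a known $\gamma\in(0,1/2)$. There is an unsupervised block procedure $\hat f_T$ such that, for every $\gamma$-balanced committee, almost surely
\[
R(\hat f_T)\le\frac{R^*}{2\gamma}\quad\text{for all sufficiently large }T.
\]
\end{thm}

The proof combines Harris' inequality with the directed Poincar\'e inequality of Fei and Ferreira Pinto \cite{ff}. Combinations of this kind were used in \cite{dm,ff} to study random walks on monotone sets. The next proposition shows what cannot be improved.

\begin{prop}\label{prop:lower}
Fix $\gamma\in(0,1/2)$ and let $N\to\infty$.
\begin{enumerate}
\item For each $\alpha\in(0,1]$ there are $N$ symmetric $\gamma$-balanced committees with $R^*\le\alpha\gamma+o(1)$, on one of which any given unsupervised procedure has expected error at least $\alpha/2-o(1)$. This holds for every number of tasks.
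\item Let $\sigma>0$, let $N$ be odd, and let $Q$ be the standard normal tail function. There is a symmetric $\gamma$-balanced committee with $R^*\to Q(\sigma)$ whose opinions have the same law as those of a symmetric conditionally good committee with $R^*\to e^{-\sigma^2/2}/2$.
\item There are two symmetric committees with independent slips at rate $\gamma$, with $\PP(X_i=Y)>1/2$ for all $i$, and with $R^*\to0$, on one of which any given unsupervised procedure has expected error at least $1/6$.
\end{enumerate}
\end{prop}

By part (1), the constant $1/(2\gamma)$ in Theorem \ref{thm:limit} is the best one that holds for all $N$. The factor $1/\gamma$ in the earlier theorems is therefore necessary too.

In part (2), put $R=Q(\sigma)$. Then $e^{-\sigma^2/2}/2\sim R\sqrt{\pi\log(1/R)}$ as $\sigma\to\infty$. A pseudo error or certificate that is valid for all conditionally good committees must be this large on both committees. Taking $\eps=R$ shows that the factor $\sqrt{\log(1/\eps)}$ is necessary in Theorem \ref{thm:pseudo} and in \eqref{eq:block}. Part (3) shows that conditional goodness cannot be weakened to a condition on individual competences.

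Two questions remain open. One is whether the factor $\sqrt{\log(1/\eps)}$ can be removed from the error, as opposed to the certificate, with a number of tasks that does not depend on $N$. The other is for which classes of rules a pseudo error can be computed and minimized efficiently.

\appendices

\section{Proof of Lemma \ref{lem:sort}}
To sort $f$ in direction $i$, replace its values at each pair $(x^{i-},x^{i+})$ by their minimum and maximum, in that order. Sorting preserves neutrality. For a conditionally good committee, $A-B$ is increasing, so sorting cannot increase $R(f)=\frac12(1-\int f(A-B))$. A sorting step that changes $f$ strictly increases $\int f(x)\sum_jx_j$. Repeated sorting therefore ends at a monotone rule, which does not depend on the committee. \hfill$\square$

\section{Proof of Proposition \ref{prop:stable}}
We first construct the sequential test.

\begin{lemma}\label{lem:test}
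Let $F$ be an up-set with $U(F)\ge1/2$, and let $\Psi:\Omega\to[0,\infty)$. There are functions $a_i=a_i(x_{<i})\ge0$, with $\sum_ia_i^2\le2$ everywhere, such that $Z(x)=\sum_ia_ix_i$ satisfies
\begin{equation}\label{eq:test}
\int\Psi\le4\int_F\Psi-6\int\Psi Z.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\int\Psi=1$. Let $\nu$ be the law with density $\Psi$ with respect to $U$. Put $m_i(x_{<i})=\E_\nu[x_i\mid x_{<i}]$, with $m_i=0$ on histories of probability zero. Define
\[
b_i=(-m_i)_+,\qquad a_i=b_i\,\one\Big\{\sum_{j<i}b_j^2\le1\Big\}.
\]
Since $b_i\le1$, we have $\sum_ia_i^2\le2$. Since $a_im_i=-a_i^2$,
\[
q:=\E_\nu\sum_ia_i^2=-\int\Psi Z.
\]

Let $V_1,\dots,V_N$ be independent and uniform on $[0,1]$. Generate $\xi,\zeta\in\Omega$ sequentially by
\begin{align*}
\xi_i=1&\iff V_i\le(1+m_i(\xi_{<i}))/2,\\
\zeta_i=1&\iff V_i\le(1-a_i(\xi_{<i}))/2.
\end{align*}
Then $\xi$ has law $\nu$. If $\sum_ia_i(\xi_{<i})^2\le1$, the truncation never takes effect. In that case $-a_i=\min\{m_i,0\}\le m_i$ for all $i$, so $\zeta\le\xi$. Because $F$ is an up-set, Markov's inequality gives
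\[
\PP(\zeta\in F)\le\nu(F)+q.
\]

A sign with mean $s$ has relative entropy at most $s^2$ with respect to a fair sign. Also, $\E[\zeta_i\mid\zeta_{<i}]=-\E[a_i(\xi_{<i})\mid\zeta_{<i}]$. By the chain rule and Jensen's inequality, the law of $\zeta$ has relative entropy at most $q$ with respect to $U$. Pinsker's inequality yields
\[
\PP(\zeta\in F)\ge\tfrac12-\sqrt{q/2}\ge\tfrac14-\tfrac q2.
\]
The two bounds together give $1\le4\nu(F)+6q$, which is \eqref{eq:test}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stable}]
Put
\[
r=(A'-A-B)_+,\qquad \eta=\int r,\qquad \beta=R+\eta+\eps.
\]
Let $G=\min\{A',1/\eps\}$, which is increasing, and define
\[
\Psi=(G-2A)_+,\qquad S=\{\Psi>0\}.
\]

\emph{Step 1: Reduction to $\Psi$.}
Let $H=\{A'>1/\eps\}$. This is an up-set, and $B$ is decreasing with $\int B\le1$. Since $\int A'\le1+\eta$, the inequalities of Harris and Markov give
\[
\int_HB\le U(H)\le\eps(1+\eta).
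\]
On $H$ we use $A'\le A+B+r$. Off $H$ we use $A'\le\Psi+2A$. Hence
\begin{equation}\label{eq:reduce}
\int_{F^c}A'\le\int\Psi+2R+\eta+\eps(1+\eta)\le\int\Psi+2\beta.
\end{equation}

Everywhere, $\Psi\le B+r$. On $S$ we have $2A<G\le A+B+r$, so $A<B+r$ and $A<1/(2\eps)$ there. Splitting $S$ along $F$, we obtain
\begin{equation}\label{eq:small}
\int_F\Psi\le R+\eta,\qquad\int_SA\le R+\eta.
\end{equation}
Apply Lemma \ref{lem:test} to $\Psi$. By \eqref{eq:reduce} and \eqref{eq:small},
\begin{equation}\label{eq:remaining}
\int_{F^c}A'\le6\beta-6\int\Psi Z.
\end{equation}

\emph{Step 2: Summation by parts.}
Write $\Delta_i\varphi=\varphi(x^{i+})-\varphi(x^{i-})$. We claim that
\begin{equation}\label{eq:edge}
-\Delta_i\Psi\le2\,\one_S(x^{i-})\,\Delta_iA.
\end{equation}
If $x^{i-}\notin S$, the left side is $-\Psi(x^{i+})\le0$. If $x^{i-}\in S$, then $\Psi(x^{i-})=G(x^{i-})-2A(x^{i-})$, while $\Psi(x^{i+})\ge G(x^{i-})-2A(x^{i+})$ because $G$ is increasing. This proves \eqref{eq:edge}. As $a_i$ is nonnegative and does not depend on $x_i$,
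\begin{align}
-\int\Psi Z&=-\frac12\sum_i\int a_i\,\Delta_i\Psi\nonumber\\
&\le\sum_i\int a_i\one_S(x^{i-})\,\Delta_iA\nonumber\\
&=\int_S\sum_ia_i(1-x_i)\,\Delta_iA.\label{eq:parts}
\end{align}

\emph{Step 3: The slips.}
By balance, $A$ is a finite mixture of product densities:
\[
A=\sum_\theta\pi_\theta L_\theta,\qquad L_\theta(x)=\prod_i(1+\theta_ix_i).
\]
Here $\theta$ ranges over $\{-\rho,\rho\}^N$, and the weights $\pi_\theta=\PP(Y=1,\rho\W=\theta)$ sum to at most one. Checking the two values of $x_i$ gives the identity
\[
(1-x_i)\,\Delta_iL_\theta=2L_\theta(x)\Big(x_i+\frac{\theta_i-x_i}{1-\theta_i}\Big).
\]
Define
\[
M_\theta(x)=\sum_i\frac{2\gamma\,a_i}{1-\theta_i}(\theta_i-x_i).
\]
Then \eqref{eq:parts} becomes
\begin{equation}\label{eq:two}
-\int\Psi Z\le2\int_SAZ+\frac1\gamma\sum_\theta\pi_\theta\int_SL_\theta M_\theta.
\end{equation}

\emph{Step 4: Two martingales.}
Under $U$, the sum $Z$ is a martingale. Under the density $L_\theta$, the sum $M_\theta$ is a martingale. In both cases, given the past, the $i$th increment lies in an interval of length at most $2a_i$; for $M_\theta$ this uses $1-\theta_i\ge2\gamma$.

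Let $M$ denote either martingale, under its own law. Hoeffding's lemma, applied conditionally at each step, gives $\E\exp(sM-\frac{s^2}2\sum_ia_i^2)\le1$. Since $\sum_ia_i^2\le2$, it follows that $\PP(M>u)\le e^{-u^2/4}$ for $u\ge0$. With $\lambda=\sqrt{8\log(1/\eps)}\ge2$,
\[
\E(M-\lambda)_+\le\frac2\lambda e^{-\lambda^2/4}\le\eps^2.
\]
Now use $M\le\lambda+(M-\lambda)_+$, the second bound in \eqref{eq:small}, and $A<1/(2\eps)$ on $S$:
\begin{align*}
\int_SAZ&\le\lambda(R+\eta)+\frac{\eps^2}{2\eps}\le\lambda\beta,\\
\sum_\theta\pi_\theta\int_SL_\theta M_\theta&\le\lambda(R+\eta)+\eps^2\le\lambda\beta.
\end{align*}
Since $\gamma<1/2$, \eqref{eq:two} gives $-\int\Psi Z\le2\lambda\beta/\gamma$. Finally, by \eqref{eq:remaining},
\[
\int_{F^c}A'\le6\beta+\frac{12\lambda\beta}\gamma\le\frac{14\lambda\beta}\gamma\le K\beta,
\]
because $14\sqrt8<40$.
\end{proof}

\section{Proof of Theorem \ref{thm:pseudo}}
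The set $F=\{f=1\}$ is an up-set with $-F=F^c$, so $U(F)=1/2$. For $g:\Omega\to[0,K]$, an increasing $A'\ge0$, and a $\gamma$-balanced committee $(A,B)$, put
\begin{align*}
\Phi(g;A',A,B)={}&\int_{F^c}A'-\int g\,(A'-A-B)\\
&-K\Big(\int_{F^c}A+\int_FB+\eps\Big).
\end{align*}
This function is affine in $g$ and affine in the triple $(A',A,B)$. Both domains are convex, and the first is compact. For each triple, Proposition \ref{prop:stable} shows that $g=K\one\{A'>A+B\}$ gives $\Phi\le0$. By the minimax theorem \cite{sion}, a single $g$ gives $\Phi\le0$ for all triples.

Taking $A'=0$ shows that
\begin{equation}\label{eq:gupper}
\E\,g(\X)\le K(R(f)+\eps)
\end{equation}
for every $\gamma$-balanced committee. Replacing $A'$ by $sA'$ and letting $s\to\infty$ shows that
\begin{equation}\label{eq:glower}
\int_{F^c}A'\le\int gA'\quad\text{for every increasing }A'\ge0.
\end{equation}

Set $\ell_f(x)=\max\{g(x),g(-x)\}$. For a conditionally good committee $(A,B)$, apply \eqref{eq:glower} to $A(x)$ and to $B(-x)$. This gives $\int_{F^c}A\le\int\ell_fA$ and $\int_FB\le\int\ell_fB$, whose sum is pessimism.

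For accuracy, apply \eqref{eq:gupper} to $(Y,\X)$ and to $(-Y,-\X)$. The neutral rule $f$ has the same error on both, and $\ell_f(x)\le g(x)+g(-x)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:block}}
For $z\in[0,1]$, we have $e^{-z}\le1-z/2$ and $e^z\le1+2z$. Fix $(f,j)$, and let $\mu$ and $\hat\mu$ be the true and empirical means of $\ell_{f,j}$. Applying the two inequalities to $z=\ell_{f,j}/K_j$ gives
\[
\E\,e^{T(\mu/2-\hat\mu)/K_j}\le1,\qquad\E\,e^{T(\hat\mu-2\mu)/K_j}\le1.
\]
By Markov's inequality, with probability at least $1-2e^{-\eps T}$,
\begin{equation}\label{eq:conc}
\mu\le c(f,j)\le4\mu+4K_j\eps.
\end{equation}
There are at most $|\F|/\eps$ pairs, so \eqref{eq:conc} holds for all of them with probability at least $1-\delta$. On this event, pessimism gives $R(\hat f)\le\hat c$.

Now let the committee be $\gamma$-balanced. If $\gamma<\eps$, the right side of \eqref{eq:block} exceeds one and there is nothing to prove. Otherwise, some admissible $j$ satisfies $\gamma/2<2^{-j}\le\gamma$. The committee is $2^{-j}$-balanced, and $K_j\le2K(\gamma,\eps)$. By \eqref{eq:conc}, accuracy, and Lemma \ref{lem:sort}, every $f\in\F$ satisfies
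\[
\hat c\le8K_j(R(f)+\eps)+4K_j\eps\le24K(\gamma,\eps)(R(f)+\eps).
\]
This is \eqref{eq:block}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:classes}}
\begin{proof}[Proof of Part (1)]
Let $f^*$ minimize $R$ over $\F$. Draw $n=\lceil C\eps^{-1}(v\log(1/\eps)+\log(1/\delta))\rceil$ unlabeled tasks, where $C$ is a large absolute constant. Keep one rule of $\F$ for each pattern of decisions on these tasks.

By the standard bound for consistent hypotheses \cite{behw}, with probability at least $1-\delta/2$, every $f\in\F$ that agrees with $f^*$ on the sample has $\PP(f(\X)\ne f^*(\X))\le\eps$. One of the kept rules then has error at most $R(f^*)+\eps$. By Sauer's lemma, the logarithm of the number of kept rules is at most
\[
v\log(en/v)=O(v\log(1/\eps)+\log(1/\delta)).
\]
Apply Theorem \ref{thm:block} to them, with fresh tasks and confidence parameter $\delta/2$.
\end{proof}

\begin{proof}[Proof of Part (2)]
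We may assume $\gamma\ge\eps$, since the bound is trivial otherwise. Round each competence down to the grid $\frac12+\frac\eps N\mathbb Z$. Given the type and the state, this changes the probability of any opinion vector by a factor of at most $(1+1/N)^N\le3$ in either direction. Round each type probability up to a multiple of $\eps/k$, without renormalizing. Call the resulting functions $\tilde A$ and $\tilde B$. Then
\[
A/3\le\tilde A\le3A+D,\qquad B/3\le\tilde B\le3B+D
\]
for some $D\ge0$ with $\int D\le\eps$. The neutral rule $\sign(\tilde A-\tilde B)$, with ties broken by $x_1$, has error at most
\[
3\int\min\{\tilde A,\tilde B\}\le9R^*+3\eps.
\]
The class $\F$ of all rules obtained from grid parameters has $\log|\F|=O(kN\log(kN/\eps))$. Apply Theorem \ref{thm:block}.
\end{proof}

\section{Proof of Theorem \ref{thm:reduction}}
For any rule $h$, define $h^\circ(x)=x_1h(x_1x)$. This rule is neutral, and at each $x$ it equals $h(x)$ or $-h(-x)$. On a symmetric committee, these two rules have the same error. Hence $R(h^\circ)\le2R(h)$.

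Draw the random seed of $\mathcal A$ once. Run $\mathcal A$ on the first $n$ tasks under each of the $2^n$ labelings, and let $\F$ consist of $h^\circ$ for all outputs $h$. One output, $h_0$, comes from the true labels, so $\E R(h_0)=R_{\mathcal A}$.

Condition on the seed and on the first $n$ tasks, including their hidden labels. Apply Theorem \ref{thm:block} to the remaining tasks with $\delta=\eps$, and then take expectations:
\[
\E R(\hat f)\le24K(2R_{\mathcal A}+\eps)+\eps\le48K(R_{\mathcal A}+\eps).
\]
This proves the theorem. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:jury}}
Apply Theorem \ref{thm:reduction} with
\[
\eps_N=\max\Big\{\sup_{\mathcal P_N}R_{\mathcal A},\ \sqrt{n_N/T_N}\Big\}\longrightarrow0.
\]
The number of tasks used is $O(n_N\eps_N^{-1}\log(1/\eps_N))=o(T_N)$. The expected error is $O(\gamma^{-1}\eps_N\sqrt{\log(1/\eps_N)})$, uniformly over $\mathcal P_N$, and this tends to zero. \hfill$\square$

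\section{Proof of Theorem \ref{thm:online}}
Let $P_t$ be the distribution on $\F$ used at time $t$, and put $\bar\ell_t=\sum_fP_t(f)\ell_f(\X(t))$. Since $e^{-z}\le1-z/2$ on $[0,1]$, round $t$ multiplies the total weight by at most $\exp(-\bar\ell_t/(2K))$. The initial total is $|\F|$, and the final total is at least the weight of any one rule. Thus, for every $f\in\F$,
\[
\sum_t\bar\ell_t\le2\sum_t\ell_f(\X(t))+2K\log|\F|.
\]
The distribution $P_t$ is determined by the past. Pessimism, applied conditionally on the past, bounds the probability of a mistake at time $t$ by $\E\bar\ell_t$. Accuracy and Lemma \ref{lem:sort} likewise give $\sum_t\E\,\ell_f(\X(t))\le2K(M(f)+1)$. The expected number of mistakes is therefore at most $4K(M(f)+1)+2K\log|\F|$, where $K=40\gamma^{-1}\sqrt{\log T}$. \hfill$\square$

\section{Proof of Theorem \ref{thm:limit}}
Write $\partial_i\varphi=(\varphi(x^{i+})-\varphi(x^{i-}))/2$. The directed Poincar\'e inequality \cite[Theorem 1.10]{ff} states that, for every $\varphi:\Omega\to\mathbb R$,
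\begin{equation}\label{eq:dp}
\min_{\psi\text{ increasing}}\int(\varphi-\psi)^2\le\sum_i\int(-\partial_i\varphi)_+^2.
\end{equation}

Let $f$ be neutral and monotone, and put $u(w)=\PP(f(\X)=-1\mid\W=w)$. This function is determined by $f$ and $\gamma$. It is decreasing, and $u(-w)=1-u(w)$. We show that
\begin{equation}\label{eq:sharp}
2\gamma R(f)\le\Lambda(f):=\E\min\{u(\W),1-u(\W)\}\le R(f).
\end{equation}
The upper bound holds because the probability of error given $(Y,\W)$ is $u(\W)$ or $1-u(\W)$.

For the lower bound, it suffices to treat the event $Y=1$, since the event $Y=-1$ follows by reflection. On this event, the density of $\W$ is a nonnegative combination of indicators of up-sets. As $\min\{u,1-u\}=u-(2u-1)_+$, it is enough to prove
\begin{equation}\label{eq:upset}
\int_H(2u-1)_+\le\rho\int_Hu
\end{equation}
for each nonempty up-set $H$.

Let $\psi$ be the $L^2(H)$ projection of $u$ onto the cone of increasing functions on $H$. Then $\int_H(u-\psi)\psi=0$. The set $H'$ where $\psi$ is maximal is an up-set, and $\psi+s\one_{H'}$ is increasing on $H$ for small $|s|$. Hence $\max\psi$ equals the average of $u$ over $H'$. By Harris' inequality and $\int u=1/2$, we get $\psi\le1/2$.

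Given $\W=w$, the variables $(X_i-\rho w_i)/\sqrt{1-\rho^2}$ are centered and orthonormal. The inner product of the $i$th one with $\one\{f(\X)=-1\}$ is $\sqrt{1-\rho^2}\,\partial_iu(w)/\rho$. Bessel's inequality gives
\[
\sum_i(\partial_iu)^2\le\frac{\rho^2}{1-\rho^2}\,u(1-u).
\]
The function $u\one_H$ can decrease only along edges with both ends in $H$. Applying \eqref{eq:dp} to it yields
\[
D:=\int_H(u-\psi)^2\le\frac{\rho^2}{1-\rho^2}\int_H(u-u^2).
\]
Since $\int_Hu^2=D+\int_H\psi^2$, this rearranges to $D+\rho^2\int_H\psi^2\le\rho^2\int_Hu$. By orthogonality, the left side equals $\int_Hz^2$, where $z=u-(1-\rho)\psi$. Because $\psi\le1/2$,
\[
2u-1\le2z-\rho\le z^2/\rho.
\]
This proves \eqref{eq:upset}, and with it \eqref{eq:sharp}.

The slip channel is invertible because $\rho>0$. Hence $\Lambda(f)$ is a known linear function of the law of $\X$. Let $\hat f_T$ minimize its empirical version over the finitely many neutral monotone rules. By the strong law of large numbers, almost surely $\hat f_T$ minimizes $\Lambda$ for all large $T$. Then \eqref{eq:sharp} and Lemma \ref{lem:sort} give $2\gamma R(\hat f_T)\le\min\Lambda\le R^*$. \hfill$\square$

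\section{Proof of Proposition \ref{prop:lower}}
In all three parts $Y$ is uniform.

\begin{proof}[Proof of Part (1)]
In committee $i$, the experts answer independently given the state and the kind of task. With probability $1-\alpha$, all have competence $1-\gamma$. With probability $\alpha$, expert $i$ has competence $1-\gamma$ and the others guess. Consider the rule that follows the majority if $|\sum_jx_j|\ge\rho N/2$ and follows expert $i$ otherwise. Its error is $\alpha\gamma+o(1)$.

On tasks of the second kind $\X$ is uniform, so the law of $\X$ does not depend on $i$. Neither does the law of the rule $h$ returned by an unsupervised procedure. On those tasks, $h$ errs with probability $(1-\rho\int hx_i)/2$. The inequalities of Bessel and Cauchy--Schwarz give $\sum_i\int hx_i\le\sqrt N$. The error averaged over $i$ is therefore at least $\alpha(1-N^{-1/2})/2$.
\end{proof}

\begin{proof}[Proof of Part (2)]
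Let the experts be independent given $Y$, each with competence $(1+\theta)/2$, where $\theta=\sigma/\sqrt N$. For large $N$ this committee is $\gamma$-balanced. Its Bayes rule is majority vote, whose error tends to $Q(\sigma)$ by the central limit theorem. With $s=\sum_ix_i$, the density of the opinions is
\[
E(x)=(1-\theta^2)^{N/2}\cosh(s\tanh^{-1}\theta).
\]
It increases with $|s|$, and its minimum is $v=(1-\theta^2)^{(N-1)/2}$.

Define $A'=v/2$ on $\{s<0\}$ and $A'=E-v/2$ on $\{s>0\}$, and let $B'(x)=A'(-x)$. Then $A'$ is increasing and $A'+B'=E$. The committee $(A',B')$ is symmetric and conditionally good. Its Bayes error is $\int\min\{A',B'\}=v/2\to e^{-\sigma^2/2}/2$.
\end{proof}

\begin{proof}[Proof of Part (3)]
Split the experts into two blocs of nearly equal size, each sharing a single view. One bloc's view is $Y$. The other's is correct with probability $2/3$, independently of $Y$. Apply independent slips at rate $\gamma$. Every competence is at least $1/2+\rho/6$, and the majority of the first bloc has vanishing error.

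Exchanging the roles of the blocs leaves the law of the views, and hence of $\X$, unchanged. The two views disagree with probability $1/3$, and then the two committees assign them opposite states. The errors of any rule on the two committees therefore sum to at least $1/3$.
\end{proof}

\end{document}
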